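\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title[Optimal weights in discrete Brunn--Minkowski inequalities]{The optimal weights in discrete Brunn--Minkowski type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Slomka proved that every translation equivariant, Knothe monotone operation on $\ZZ^n$ satisfies a four functions inequality with weights $\max\{\alpha,\beta\}\le\min\{\gamma,\delta\}$. We determine how far this range can be enlarged. For each $n\ge2$ we construct an operation in the same class, of polynomial growth, which admits all the weights admitted by any translation equivariant operation. These weights are described by a two-point inequality. For this operation, the constant $1$ in the associated entropy inequality improves to $\log_2(2+\sqrt2)$, and no translation equivariant operation does better. In contrast, Slomka's range is exact for the operations in his class that are injective in neither variable, which include the classical examples.
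\end{abstract}
\maketitle

\section{Introduction}
The Brunn--Minkowski inequality has several lattice counterparts that take the form of an inequality between four functions \cite{AD,GRST,HKS,KL,Sl}. Slomka \cite{Sl} showed that the four functions may carry different weights. In this note we find the largest set of weights that a translation equivariant operation can admit, and we construct a monotone operation which admits all of them.

\subsection{Weighted discrete Brunn--Minkowski inequalities}
Given an operation $T:\ZZ^n\times\ZZ^n\to\ZZ^n$, write $T_-=T$ and $T_+(x,y)=x+y-T(x,y)$. We say that $T$ \emph{admits the weights} $(\alpha,\beta,\gamma,\delta)\in(0,\infty)^4$ if, for all summable $f,g,h,k:\ZZ^n\to[0,\infty)$, the condition
\begin{equation}\label{eq:hyp}
f^\alpha(x)g^\beta(y)\le h^\gamma(T_-(x,y))\,k^\delta(T_+(x,y))\qquad\forall x,y\in\ZZ^n
\end{equation}
implies
\begin{equation}\label{eq:con}
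\Big(\sum f\Big)^\alpha\Big(\sum g\Big)^\beta\le\Big(\sum h\Big)^\gamma\Big(\sum k\Big)^\delta .
\end{equation}
The set of such weights is denoted by $\E(T)$.

The four functions theorem of Ahlswede and Daykin \cite{AD} says that the coordinatewise minimum $x\wedge y$ admits $(1,1,1,1)$. Klartag and Lehec \cite{KL} proved the same for $\lfloor(x+y)/2\rfloor$. Halikias, Klartag and Slomka \cite{HKS} extended both results to all operations with the following properties.
\begin{enumerate}
\item[(P1)] \emph{Translation equivariance}: $T(x+z,y+z)=T(x,y)+z$ for all $x,y,z$.
\item[(P2)] \emph{Knothe monotonicity}: $\ZZ^n=G_1\times\dots\times G_l$, where each $G_i$ is a non-zero group with a translation invariant total ordering $\preceq_i$. The $i$-th component of $T(x,y)$ depends only on $x_1,\dots,x_i,y_1,\dots,y_i$, and it is non-decreasing in $x_i$ and in $y_i$ with respect to $\preceq_i$.
\end{enumerate}
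We call $\preceq_i$ \emph{dense} if $G_i$ has no least positive element. Lexicographic orderings are not dense, while the ordering of $\ZZ^2\cong\ZZ[\sqrt2]$ inherited from $\RR$ is.

\begin{thm}[{\cite[Theorem 1.2]{Sl}}]\label{thm:Sl}
An operation satisfying {\rm(P1)} and {\rm(P2)} admits all weights with $\max\{\alpha,\beta\}\le\min\{\gamma,\delta\}$.
\end{thm}

Theorem \ref{thm:Sl} can also be read off from \cite[Theorem 1.3]{HKS}. Choose $t$ between $\max\{\alpha,\beta\}$ and $\min\{\gamma,\delta\}$, apply the unweighted inequality to $f^{\alpha/t},g^{\beta/t},h^{\gamma/t},k^{\delta/t}$, and use the monotonicity of $\ell^p$ norms.

One might expect that no improvement can go beyond $\alpha+\beta\le\gamma+\delta$. Indeed, if $|T(x,0)|_\infty=O(1+|x|_\infty^\rho)$ with $\rho\ge1$, then testing \eqref{eq:con} on indicators of large cubes gives
\begin{equation}\label{eq:growth}
\alpha+\beta\le\rho\,(\gamma+\delta),
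\end{equation}
and the classical operations have $\rho=1$. The true limit is different. Put
\[
p=\frac{\gamma+\delta}{\alpha},\qquad q=\frac{\gamma+\delta}{\beta},\qquad r=\frac{\gamma+\delta}{\min\{\gamma,\delta\}},
\]
and let $\E^*$ be the set of weights for which the \emph{two-point inequality}
\begin{equation}\label{eq:two}
\|(a_0,a_1)\|_p\,\|(b_0,b_1)\|_q\le a_0b_1+a_1b_0+\|(a_0b_0,a_1b_1)\|_r
\end{equation}
holds for all $a_0,a_1,b_0,b_1\ge0$. Here $\|a\|_p=(\sum_i a_i^p)^{1/p}$ for any $p>0$. The main result of the paper is the following.

\begin{thm}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge1$, every operation $T$ on $\ZZ^n$ satisfying {\rm(P1)} has $\E(T)\subseteq\E^*$.
\item[(b)] For $n\ge2$, there is an operation $T$ on $\ZZ^n$ satisfying {\rm(P1)} and {\rm(P2)} with $\E(T)=\E^*$. It can be chosen so that $|T(x,0)|_\infty\le C(1+|x|_\infty)^C$, where $C=C(n)$.
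\item[(c)] The weights $(\alpha,\alpha,\gamma,\delta)$ belong to $\E^*$ if and only if
\[
\alpha\le\frac{\gamma+\delta}{2}\,\log_2\Big(2+2^{\min\{\gamma,\delta\}/(\gamma+\delta)}\Big).
\]
\end{enumerate}
\end{thm}

For the weights $(\theta,\theta,1,1)$, Theorem \ref{thm:Sl} allows $\theta\le1$. The operation in (b) admits them precisely when
\[
\theta\le\theta^*:=\log_2(2+\sqrt2)=1.7715\ldots
\]
In particular, it satisfies $|T_-(A\times B)|\,|T_+(A\times B)|\ge(|A||B|)^{\theta^*}$ for all finite $A,B\subset\ZZ^n$.

The next theorem identifies the operations for which Theorem \ref{thm:Sl} can be improved at all. By (P1), injectivity of $T$ in one variable does not depend on the value at which the other variable is fixed.

\begin{thm}\label{thm:class}
Let $T$ satisfy {\rm(P1)} and {\rm(P2)}.
\begin{enumerate}
\item[(a)] If $T$ is injective in neither variable, then $\E(T)=\{\max\{\alpha,\beta\}\le\min\{\gamma,\delta\}\}$.
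\item[(b)] If $T$ is injective in the first variable only, then $\E(T)=\{\alpha\le\gamma,\ \beta\le\delta\}$. If it is injective in the second variable only, then $\E(T)=\{\alpha\le\delta,\ \beta\le\gamma\}$.
\item[(c)] If $T$ is injective in each variable, then $\E(T)\supseteq\{\alpha+\beta\le\gamma+\delta\}$, and the last ordering $\preceq_l$ is dense.
\end{enumerate}
Moreover, for every ordered decomposition of $\ZZ^n$ in which $\preceq_l$ is dense, some operation satisfying {\rm(P1)} and {\rm(P2)} with respect to it has $\E(T)=\E^*$.
\end{thm}

Part (a) covers $x\wedge y$ and $\lfloor(x+y)/2\rfloor$. It also covers every operation on $\ZZ$ satisfying (P1) and (P2), apart from $x+c$ and $y+c$. An example for (c) is $\omega x+(1-\omega)y$ on $\ZZ[\sqrt2]$ with $\omega=\sqrt2-1$. By \eqref{eq:growth}, its range is exactly $\alpha+\beta\le\gamma+\delta$.

The limiting case $r=\infty$ of \eqref{eq:two} is classical. It underlies the bound $|A+B|\ge(|A||B|)^{\log_43}$ for $A,B\subseteq\{0,1\}^n$, due to Woodall \cite{Wo} and to Hajela and Seymour \cite{HS}. See Brown \cite{Br} for $p\ne q$, and \cite{BIKM,GR} for sharp results in larger cubes. In those works one passes from one dimension to many through the product structure of the cube. Here $A$ and $B$ are arbitrary, and each coincidence between two values of $T$ recurs along all translates, so no such structure is available. We replace it by a covering argument.

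\subsection{An entropic version}
For a finitely supported probability measure $\mu$ on $\ZZ^n$, let $H(\mu)=\sum_x\mu(x)\log\mu(x)\le0$ be its entropy relative to the counting measure. Given a coupling $\pi$ of $\mu$ and $\nu$, let $\kappa_\pm$ be the image of $\pi$ under $T_\pm$. Under (P1) and (P2), some coupling satisfies
\[
H(\mu)+H(\nu)\ge H(\kappa_-)+H(\kappa_+).
\]
This is \cite[Theorem 1.4]{Sl}. It extends a theorem of Gozlan, Roberto, Samson and Tetali \cite{GRST} for $\lfloor(x+y)/2\rfloor$ on $\ZZ$. Euclidean analogues, including a sharp range of power means for the unweighted inequality, were recently obtained by Madiman, Melbourne and Roberto \cite{MMR}. Theorem \ref{thm:main} gives the largest factor by which the discrete inequality can be strengthened.

\begin{thm}\label{thm:ent}
Let $n\ge2$ and let $T$ be the operation of Theorem \ref{thm:main}{\rm(b)}. Any two finitely supported probability measures $\mu,\nu$ on $\ZZ^n$ have a coupling for which
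\begin{equation}\label{eq:ent}
\log_2(2+\sqrt2)\,\big(H(\mu)+H(\nu)\big)\ge H(\kappa_-)+H(\kappa_+).
\end{equation}
No operation satisfying {\rm(P1)} has this property with a larger constant.
\end{thm}

The Knothe coupling used in \cite{Sl} cannot give \eqref{eq:ent}. When $\mu=\nu$ it is supported on the diagonal, so that $\kappa_\pm$ are translates of $\mu$.

We construct $T$ on one diagonal $\{x-y=d\}$ at a time. Section \ref{sec:ext} contains the main step, which shows that all but finitely many choices on a new diagonal preserve the inequalities. In Section \ref{sec:con} we make these choices so as to obtain monotonicity and polynomial growth. Theorem \ref{thm:class} is proved in Section \ref{sec:class}, and Theorems \ref{thm:main} and \ref{thm:ent} in Section \ref{sec:main}.

\section{The extension step}\label{sec:ext}
The sets $\E(T)$ and $\E^*$ are invariant under multiplication by positive scalars. From now on we normalize $\gamma+\delta=1$, so that $p=1/\alpha$, $q=1/\beta$ and $r=1/\min\{\gamma,\delta\}\ge2$.

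Taking $b_1=0$ or $a_1=0$ in \eqref{eq:two} gives $p,q\ge1$. Taking all four variables equal to $1$ gives
\begin{equation}\label{eq:ones}
2^{\alpha+\beta}\le2+2^{1/r}.
\end{equation}
Since $2+\sqrt2<2^{9/5}$, all weights in $\E^*$ satisfy
\begin{equation}\label{eq:small}
\max\{\alpha,\beta\}\le1,\qquad\min\{\alpha,\beta\}\le9/10.
\end{equation}

\subsection{Partial operations and Proposition \ref{prop:ext}}
Let $D\subseteq\ZZ^n$ and $\phi:D\to\ZZ^n$, and write $\psi(d)=d-\phi(d)$. For $x-y\in D$ set
\begin{equation}\label{eq:phi}
T_-(x,y)=y+\phi(x-y),\qquad T_+(x,y)=y+\psi(x-y).
\end{equation}
When $D=\ZZ^n$, this describes exactly the operations satisfying (P1). If $x-y\notin D$, we call the pair $(x,y)$ \emph{free}, and we let $T_\pm(x,y)$ be a formal symbol that is used for this pair only.

Let $A,B\subset\ZZ^n$ be finite, and let $a:A\to[0,\infty)$ and $b:B\to[0,\infty)$. The \emph{cost} of a set $E\subseteq A\times B$ is
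\[
c(E)=\inf\Big(\sum h\Big)^\gamma\Big(\sum k\Big)^\delta,
\]
where the infimum runs over non-negative functions $h$ on $T_-(E)$ and $k$ on $T_+(E)$ such that
\begin{equation}\label{eq:feas}
a(x)b(y)\le h^\gamma(T_-(x,y))\,k^\delta(T_+(x,y))\qquad\forall(x,y)\in E.
\end{equation}
We say that $\phi$ admits the weights $(\alpha,\beta,\gamma,\delta)$ if
\begin{equation}\label{eq:cost}
c(A\times B)\ge\|a\|_p\|b\|_q\qquad\text{for all }A,B,a,b.
\end{equation}
For $D=\ZZ^n$ this agrees with the earlier definition, as one sees by putting $a=f^\alpha$, $b=g^\beta$ and exhausting $\ZZ^n$ by finite sets.

The map $(x,y)\mapsto(-y,-x)$ preserves $x-y$, and $T_\pm(-y,-x)=-T_\mp(x,y)$ for pairs that are not free. Consequently,
\begin{equation}\label{eq:sym}
\phi\text{ admits }(\alpha,\beta,\gamma,\delta)\iff\phi\text{ admits }(\beta,\alpha,\delta,\gamma).
\end{equation}

We call $\phi$ \emph{optimal} if it admits all weights in $\E^*$. For $S\subseteq\ZZ^n$, we denote the $j$-fold sumset $S+\dots+S$ by $S_j$. Throughout, $K=10^4$.

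\begin{prop}\label{prop:ext}
Let $D$ be finite, let $\phi:D\to\ZZ^n$ be optimal, and let $d\notin D$. Put
\[
S=\{0,\pm d\}\cup\{\pm e,\pm\phi(e),\pm\psi(e)\,:\,e\in D\}.
\]
Suppose that $\lambda\in\ZZ^n$ satisfies
\begin{equation}\label{eq:gen}
t\lambda\notin S_K\qquad\text{for }t=1,\dots,K.
\end{equation}
Then the extension of $\phi$ to $D\cup\{d\}$ given by $\phi(d)=\lambda$ is optimal.
\end{prop}

Condition \eqref{eq:gen} excludes at most $K|S|^K$ values of $\lambda$, and it does not depend on the weights.

\subsection{Properties of the cost}
\begin{lem}\label{lem:cost}
The cost is monotone under inclusion and subadditive, and a single pair $(x,y)$ has cost $a(x)b(y)$. Moreover, for $E_0,E_1\subseteq A\times B$, consider the sets $T_-(E_0)\cap T_-(E_1)$ and $T_+(E_0)\cap T_+(E_1)$.
\begin{enumerate}
\item[(i)] If both are empty, then $c(E_0\cup E_1)=c(E_0)+c(E_1)$.
\item[(ii)] If at least one is empty, then $c(E_0\cup E_1)\ge\|(c(E_0),c(E_1))\|_r$.
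\end{enumerate}
\end{lem}

\begin{proof}
Monotonicity and the cost of a single pair are clear. Condition \eqref{eq:feas} is invariant under $(h,k)\mapsto(t^\delta h,t^{-\gamma}k)$ for $t>0$. If $\sum h$ and $\sum k$ are positive, we can therefore make them equal. If one of them vanishes, then $h=k=0$ also satisfies \eqref{eq:feas}. Hence, by the arithmetic-geometric means inequality,
\[
c(E)=\inf\Big(\gamma\sum h+\delta\sum k\Big)
\]
over the same pairs $(h,k)$. Adding functions now gives subadditivity. Restricting $h$ and $k$ to $T_-(E_i)$ and $T_+(E_i)$ gives the reverse inequality in (i).

For (ii), suppose that $T_+(E_0)\cap T_+(E_1)=\emptyset$, and let $h,k$ satisfy \eqref{eq:feas} on $E_0\cup E_1$. Then
\[
c(E_i)^{1/\delta}\le\Big(\sum h\Big)^{\gamma/\delta}\sum_{T_+(E_i)}k,\qquad i=0,1.
\]
Adding these inequalities yields $\|(c(E_0),c(E_1))\|_{1/\delta}\le c(E_0\cup E_1)$, which suffices since $r\ge1/\delta$. The other case is symmetric.
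\end{proof}

By (i), a pair in $E$ which shares neither its $T_-$ value nor its $T_+$ value with another pair in $E$ contributes exactly $a(x)b(y)$ to $c(E)$. This applies to all free pairs. In particular, if $D=\emptyset$ then $c(A\times B)=\|a\|_1\|b\|_1$, so the empty map is optimal by \eqref{eq:small}.

\subsection{Proof of Proposition \ref{prop:ext}}
Fix weights in $\E^*$. By \eqref{eq:small}, \eqref{eq:sym} and the corresponding symmetry of $\E^*$, we may assume that $\beta\le9/10$. We prove \eqref{eq:cost} for the extended map by induction on $|B|$, the case $B=\emptyset$ being trivial.

Put $M=2^{10}$. As in Ruzsa's covering lemma \cite{Ru}, choose a maximal set $Y\subseteq B$ for which the sets $y+S$, $y\in Y$, are pairwise disjoint. Since $S=-S$, we have $B\subseteq Y+S_2$.

\medskip
\noindent\textbf{Case 1:} $|Y|\ge M+2$. At most one of the sets $y+S$, $y\in Y$, carries more than half of the mass $\|a\|_1$. Choose $M+1$ points of $Y$ whose sets do not, and let $y_*$ minimize $b$ among them. Let $b'$ be the restriction of $b$ to $B'=B\setminus\{y_*\}$. The pairs $(x,y_*)$ with $x\notin y_*+S$ are free. By Lemma \ref{lem:cost} and the induction hypothesis,
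\[
c(A\times B)\ge c(A\times B')+\tfrac12\|a\|_1\,b(y_*)\ge\|a\|_p\big(\|b'\|_q+\tfrac12b(y_*)\big).
\]
It remains to check that $\|b\|_q-\|b'\|_q\le\frac12b(y_*)$. We may assume that $t=b(y_*)^q$ is positive. By the choice of $y_*$, the number $\Sigma=\|b'\|_q^q$ is at least $Mt$. Concavity then gives
\[
\|b\|_q-\|b'\|_q=(\Sigma+t)^\beta-\Sigma^\beta\le\Sigma^{\beta-1}t\le M^{\beta-1}t^\beta\le\tfrac12b(y_*).
\]

\medskip
\noindent\textbf{Case 2:} $|Y|\le M+1$. We first construct a function $\chi:\ZZ^n\to\ZZ$ such that
\begin{equation}\label{eq:level}
\chi(z+s+t\lambda)=\chi(z)+t\qquad\forall z\in Y,\ s\in S_3,\ t\in\{-1,0,1\}.
\end{equation}
For $z,z'\in Y$ and an integer $t$ with $|t|\le2$, draw an edge from $z$ to $z'$ with label $t$ whenever $z'-z-t\lambda\in S_6$. Loops and parallel edges are allowed, and the reverse of such an edge is an edge with label $-t$.

Let $\tau$ be the sum of the labels along a closed walk of length at most $M+1$. Then $|\tau|\le2(M+1)\le K$ and $\tau\lambda\in S_{6(M+1)}\subseteq S_K$. Thus $\tau=0$ by \eqref{eq:gen}. Every closed walk splits into closed walks of length at most $|Y|$, so its labels also sum to zero. Hence there is a function $\chi:Y\to\ZZ$ whose increment along each edge equals the label of that edge.

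Now use \eqref{eq:level} to extend $\chi$. This is consistent: if $z+s+t\lambda=z'+s'+t'\lambda$, then there is an edge from $z$ to $z'$ with label $t-t'$, so that $\chi(z)+t=\chi(z')+t'$. Define $\chi$ arbitrarily at the remaining points, and subtract a constant so that $\min_B\chi=0$.

Call a pair $(x,y)\in A\times B$ \emph{old} if $x-y\in D$, and \emph{new} if $x-y=d$. All other pairs are free. Since $B\subseteq Y+S_2$, formulas \eqref{eq:phi} and \eqref{eq:level} give
\begin{equation}\label{eq:table}
\big(\chi(x),\,\chi(T_-(x,y)),\,\chi(T_+(x,y))\big)=
\begin{cases}
(\chi(y),\,\chi(y),\,\chi(y))&\text{for old pairs},\\
(\chi(y),\,\chi(y)+1,\,\chi(y)-1)&\text{for new pairs}.
\end{cases}
\end{equation}

\medskip
\noindent\textbf{Case 2.1:} $\chi=0$ on $B$. Both $T_-$ and $T_+$ are injective on the new pairs, where they equal $y+\lambda$ and $y+d-\lambda$. By \eqref{eq:table}, a new pair shares neither value with an old pair. Thus each new pair contributes $a(x)b(y)$ to the cost, just as it did when it was free. The extension therefore leaves $c(A\times B)$ unchanged, and \eqref{eq:cost} follows from the optimality of the original map.

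\medskip
\noindent\textbf{Case 2.2:} $\chi$ is not constant on $B$. Put
\[
A_0=A\cap\{\chi=0\},\quad A_1=A\setminus A_0,\qquad B_0=B\cap\{\chi=0\},\quad B_1=B\setminus B_0,
\]
and write $a_i=\|a|_{A_i}\|_p$ and $b_i=\|b|_{B_i}\|_q$. Both $B_0$ and $B_1$ are proper subsets of $B$, so $c(A_i\times B_i)\ge a_ib_i$ by induction. By \eqref{eq:table}, the pairs in $A_0\times B_1$ and $A_1\times B_0$ are free. As $p,q\ge1$, they contribute at least $a_0b_1+a_1b_0$ to the cost.

For a pair that is not free, $\chi(T_-)$ and $\chi(T_+)$ have the same parity. Split $A_i\times B_i$ into the set $F_i$ of free pairs, the set $P_i$ on which this parity is odd, and the set $Q_i$ on which it is even. The three sets $F_0\cup F_1$, $P_0\cup P_1$ and $Q_0\cup Q_1$ have pairwise disjoint images under $T_-$, and also under $T_+$. In particular,
\[
c(A_i\times B_i)=c(F_i)+c(P_i)+c(Q_i).
\]
Since $\chi\ge1$ on $B_1$, we also read from \eqref{eq:table} that
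\begin{align*}
\chi\circ T_+&=-1\ \text{ on }P_0,&\chi\circ T_+&\ge0\ \text{ on }P_1,\\
\chi\circ T_-&=0\ \text{ on }Q_0,&\chi\circ T_-&\ge1\ \text{ on }Q_1.
\end{align*}
So Lemma \ref{lem:cost}(ii) applies to $(P_0,P_1)$ and to $(Q_0,Q_1)$, as well as to $(F_0,F_1)$. Combining it with Lemma \ref{lem:cost}(i), Minkowski's inequality and \eqref{eq:two}, we obtain
\begin{align*}
c(A\times B)&\ge a_0b_1+a_1b_0+\sum_{E\in\{F,P,Q\}}\|(c(E_0),c(E_1))\|_r\\
&\ge a_0b_1+a_1b_0+\|(c(A_0\times B_0),c(A_1\times B_1))\|_r\\
&\ge a_0b_1+a_1b_0+\|(a_0b_0,a_1b_1)\|_r\\
&\ge\|(a_0,a_1)\|_p\|(b_0,b_1)\|_q=\|a\|_p\|b\|_q.
\end{align*}
This completes the induction.\qed

\section{The construction}\label{sec:con}
Enumerate $\ZZ^n=\{d_1,d_2,\dots\}$ in order of non-decreasing sup norm, so that
\begin{equation}\label{eq:enum}
|d_j|_\infty\le j\le(2|d_j|_\infty+1)^n.
\end{equation}
Starting from the empty map, we choose $\phi(d_1),\phi(d_2),\dots$ in turn, each subject to \eqref{eq:gen}. At step $j$ we have $|S|\le6j$, so at most $K(6j)^K$ values are forbidden. The procedure resembles the greedy construction of Sidon sequences \cite{MC}.

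By Proposition \ref{prop:ext}, the map is optimal after each step. The cost of $A\times B$ depends only on the restriction of $\phi$ to the finite set $A-B$. Hence, however the choices are made, the resulting operation $T(x,y)=y+\phi(x-y)$ satisfies (P1) and
\begin{equation}\label{eq:contains}
\E(T)\supseteq\E^*.
\end{equation}

\subsection{Monotonicity}\label{sec:mono}
Fix an ordered decomposition $\ZZ^n=G_1\times\dots\times G_l$ in which the ordering $\preceq$ of $G_l$ is dense. Regard $G_l$ as a subgroup of $\ZZ^n$, and order each of its cosets by translation. We choose all values of $\phi$ in $G_l$, in such a way that
\begin{equation}\label{eq:mono}
0\prec\phi(e')-\phi(e)\prec e'-e\qquad\text{whenever }e\prec e'\text{ lie in one coset of }G_l.
\end{equation}
This implies (P2). Indeed, the $i$-th component of $T(x,y)$ is $y_i$ for $i<l$. The last component increases in $x_l$ by the first inequality in \eqref{eq:mono}, and in $y_l$ by the second.

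Suppose that \eqref{eq:mono} holds on $\{d_1,\dots,d_{j-1}\}$, and let $e\prec d_j\prec e'$ be the neighbors of $d_j$ among the earlier points of its coset. It suffices to check \eqref{eq:mono} for consecutive points. We therefore need $\lambda=\phi(d_j)$ to satisfy
\[
\phi(e)\prec\lambda\prec\phi(e)+(d_j-e),\qquad\phi(e')-(e'-d_j)\prec\lambda\prec\phi(e'),
\]
where a condition is omitted if the corresponding neighbor does not exist. By \eqref{eq:mono} for $e$ and $e'$, each lower bound is strictly smaller than each upper bound. Since the ordering is dense, infinitely many $\lambda\in G_l$ qualify, and one of them satisfies \eqref{eq:gen}.

\subsection{Polynomial growth}\label{sec:poly}
Let $n\ge2$. Take $G_1=\dots=G_{n-2}=\ZZ$, and let the last group be $G_l=\ZZ^2$, identified with $\ZZ[\sqrt2]\subset\RR$. We write $|\cdot|$ for the real absolute value on $G_l$. If $i<j$ and $d_j-d_i=u+v\sqrt2\in G_l$, then $|u|,|v|\le2j$ and $|u^2-2v^2|\ge1$. Hence
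\begin{equation}\label{eq:gap}
\frac1{5j}\le|d_j-d_i|\le5j.
\end{equation}
We strengthen \eqref{eq:mono} by requiring that, after step $j$,
\begin{equation}\label{eq:slope}
\frac1{2j}\le\frac{\phi(e')-\phi(e)}{e'-e}\le1-\frac1{2j}
\end{equation}
for all distinct $e,e'\in\{d_1,\dots,d_j\}$ in one coset.

If the coset of $d_j$ contains no earlier point, put $\lambda_0=0$. Otherwise, interpolate $\phi$ linearly between the earlier points of this coset, continue with slope $1/2$ beyond the extreme ones, and let $\lambda_0\in\RR$ be the value at $d_j$. Moving this value by at most $1/(10j^3)$ changes the difference quotients by at most
\[
\frac1{2j^2}\le\frac1{2(j-1)}-\frac1{2j},
\]
in view of \eqref{eq:gap}. So, in either case, every $\lambda\in G_l$ with $|\lambda-\lambda_0|\le1/(10j^3)$ is compatible with \eqref{eq:slope}.

Let $N$ be the least integer with $(\sqrt2+1)^N\ge10j^3K(6j)^K$. The interval just described contains more than $K(6j)^K$ integer multiples of $(\sqrt2-1)^N$. Let $\phi(d_j)=t(\sqrt2-1)^N$ be one which satisfies \eqref{eq:gen}.

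The first point $e$ of each coset has $|\phi(e)|\le1$. By \eqref{eq:gap} and \eqref{eq:slope}, it follows that $|\phi(d_j)|\le6j$, and thus $|t|\le6j(\sqrt2+1)^N$. Both integer coordinates of $(\sqrt2-1)^N$ have absolute value at most $(\sqrt2+1)^N$. Therefore
\[
|\phi(d_j)|_\infty\le6j(\sqrt2+1)^{2N}=O(j^{2K+7}).
\]
By \eqref{eq:enum}, $T(x,0)=\phi(x)$ grows at most polynomially.

\begin{rem}
If monotonicity and polynomial growth are not required, there is an explicit example already on $\ZZ$. Let $T(x,y)=y+10^{5j}$ when $x-y$ is the $j$-th term of $0,1,-1,2,-2,\dots$. At step $j$ the elements of $S$ have absolute value at most $2\cdot10^{5j-5}$, so \eqref{eq:gen} holds, and so does \eqref{eq:contains}.
\end{rem}

\section{Duality and the proof of Theorem \ref{thm:class}}\label{sec:class}
\subsection{Duality}
The next lemma is a finite instance of the entropic duality for forward-reverse Brascamp--Lieb inequalities \cite{LCCV}. Its ``if'' part is the argument used in \cite{GRST,Sl}. We include the short proof.

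\begin{lem}\label{lem:dual}
An operation $T$ admits $(\alpha,\beta,\gamma,\delta)$ if and only if any two finitely supported probability measures $\mu,\nu$ have a coupling with
\begin{equation}\label{eq:dual}
\alpha H(\mu)+\beta H(\nu)\ge\gamma H(\kappa_-)+\delta H(\kappa_+).
\end{equation}
\end{lem}

\begin{proof}
We use the Gibbs inequality $\int\log f\,d\mu-H(\mu)\le\log\sum f$, which is an equality for $\mu=f/\sum f$.

Assume the entropic property and \eqref{eq:hyp}. We may take $f$ and $g$ to be non-zero and finitely supported. Put $\mu=f/\sum f$ and $\nu=g/\sum g$. Integrate the logarithm of \eqref{eq:hyp} against a coupling satisfying \eqref{eq:dual}, and subtract \eqref{eq:dual}. The Gibbs inequality then gives \eqref{eq:con}.

Conversely, suppose that $T$ admits the weights, and let $A,B$ be the supports of $\mu,\nu$. Choose a coupling $\pi$ minimizing $\Phi=\gamma H(\kappa_-)+\delta H(\kappa_+)$. Then $\kappa_\pm>0$ on $T_\pm(A\times B)$, since otherwise $\Phi$ would have derivative $-\infty$ along the segment from $\pi$ to $\mu\otimes\nu$. By the first order condition, $\pi$ minimizes the integral of
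\[
L(x,y)=\gamma\log\kappa_-(T_-(x,y))+\delta\log\kappa_+(T_+(x,y))
\]
among all couplings. Linear programming duality provides positive functions $f$ on $A$ and $g$ on $B$ with $\alpha\log f(x)+\beta\log g(y)\le L(x,y)$, and with equality on the support of $\pi$. Extended by zero, they satisfy \eqref{eq:hyp} with $h=\kappa_-$ and $k=\kappa_+$. Hence $(\sum f)^\alpha(\sum g)^\beta\le1$, and the Gibbs inequality yields
\[
\Phi(\pi)=\int L\,d\pi=\alpha\int\log f\,d\mu+\beta\int\log g\,d\nu\le\alpha H(\mu)+\beta H(\nu).\qedhere
\]
\end{proof}

\subsection{The role of injectivity}
Let $T$ satisfy (P1), and let $\phi,\psi$ be as in \eqref{eq:phi}. Since $T(x,y)=y+\phi(x-y)=x-\psi(x-y)$, injectivity of $T$ in the first variable means that $\phi$ is injective, and in the second variable that $\psi$ is injective.

\begin{lem}\label{lem:inj}
Let $T$ satisfy {\rm(P1)}, and put $\E_1=\{\alpha\le\gamma,\ \beta\le\delta\}$ and $\E_2=\{\alpha\le\delta,\ \beta\le\gamma\}$.
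\begin{enumerate}
\item[(i)] If $\psi$ is not injective, then $\E(T)\subseteq\E_1$. If $\phi$ is not injective, then $\E(T)\subseteq\E_2$.
\item[(ii)] If $\phi$ is injective, then $\E(T)\supseteq\E_1$. If $\psi$ is injective, then $\E(T)\supseteq\E_2$. If both are injective, then $\E(T)\supseteq\{\alpha+\beta\le\gamma+\delta\}$.
\item[(iii)] In all cases, $\E(T)\subseteq\E^*$.
\end{enumerate}
\end{lem}

\begin{proof}
Interchanging $T_-$ with $T_+$ interchanges $\phi$ with $\psi$ and $\gamma$ with $\delta$. We use this symmetry in each part.

(i) Suppose that $\psi(d)=\psi(d')$ with $d\ne d'$. The indicators of $\{d,d'\}$, $\{0\}$, $\{\phi(d),\phi(d')\}$ and $\{\psi(d)\}$ satisfy \eqref{eq:hyp}. So all weights in $\E(T)$ have $\alpha\le\gamma$, and by \eqref{eq:sym} also $\beta\le\delta$.

(ii) Take $\pi=\mu\otimes\nu$. If $\phi$ is injective, then $T_-$ is injective in $x$ and $T_+$ is injective in $y$. Thus $\kappa_-$ is a mixture of injective images of $\mu$, and $\kappa_+$ is a mixture of injective images of $\nu$. By convexity, $H(\kappa_-)\le H(\mu)\le0$ and $H(\kappa_+)\le H(\nu)\le0$, so \eqref{eq:dual} holds on $\E_1$. If $\psi$ is injective as well, then both $H(\kappa_-)$ and $H(\kappa_+)$ are at most $\min\{H(\mu),H(\nu)\}$, so \eqref{eq:dual} holds whenever $\alpha+\beta\le\gamma+\delta$. Now apply Lemma \ref{lem:dual}.

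(iii) First let $\phi$ and $\psi$ both be injective. Take weights in $\E(T)$, where by symmetry we may assume that $r=1/\delta$. Pick $e_0\ne e_1$ in $\ZZ^n$ and set $x_i=\psi(e_i)$, $y_i=-\phi(e_i)$. Then
\[
x_0\ne x_1,\qquad y_0\ne y_1,\qquad T_-(x_0,y_0)=T_-(x_1,y_1)=0.
\]
Let $a(x_i)=a_i$ and $b(y_i)=b_i$. The functions $h=\mathbf 1_{\{0\}}$ and $k=\sum_i(a_ib_i)^r\mathbf 1_{\{T_+(x_i,y_i)\}}$ show that
\[
c\big(\{(x_0,y_0),(x_1,y_1)\}\big)\le\|(a_0b_0,a_1b_1)\|_r.
\]
By subadditivity, the cost of $\{x_0,x_1\}\times\{y_0,y_1\}$ is at most the right-hand side of \eqref{eq:two}. Hence \eqref{eq:cost} implies \eqref{eq:two}.

Applying this and (ii) to the operation $2x-y$, we see that $\{\alpha+\beta\le\gamma+\delta\}\subseteq\E^*$. In particular $\E_1\cup\E_2\subseteq\E^*$, so the remaining cases follow from (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}
The set $\E_1\cap\E_2$ is the range in Theorem \ref{thm:Sl}, so (a) follows from that theorem and Lemma \ref{lem:inj}(i). Part (b) and the inclusion in (c) follow from Lemma \ref{lem:inj}(i) and (ii).

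Suppose that $G_l$ has a least positive element $\varepsilon$. By (P2), the points
\[
T(0,0),\qquad T(\varepsilon,0),\qquad T(\varepsilon,\varepsilon)=T(0,0)+\varepsilon
\]
lie in one coset of $G_l$, in non-decreasing order. The middle point must then equal one of the other two, so $T$ fails to be injective in one of its variables. This proves (c).

The last assertion follows from Section \ref{sec:mono}, \eqref{eq:contains} and Lemma \ref{lem:inj}(iii).\qed

\section{Proof of Theorems \ref{thm:main} and \ref{thm:ent}}\label{sec:main}
Theorem \ref{thm:main}(a) is Lemma \ref{lem:inj}(iii). Together with \eqref{eq:contains} and Section \ref{sec:poly}, it gives (b). For (c) we use a known elementary inequality, see e.g.\ \cite{Ja}, whose proof we include.

\begin{lem}\label{lem:elem}
For $u,v\ge0$, the quantity $(u+v)^s-u^s-v^s-(2^s-2)(uv)^{s/2}$ is non-negative if $0<s\le1$, and non-positive if $1\le s\le2$.
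\end{lem}

\begin{proof}
The case $uv=0$ is clear. By homogeneity and symmetry, let $u=e^t$ and $v=e^{-t}$ with $t\ge0$. The quantity vanishes at $t=0$, and its derivative in $t$ is
\[
s(u+v)^s\big[(2w-1)-(w^s-(1-w)^s)\big],\qquad w=\frac{u}{u+v}\in[\tfrac12,1).
\]
The function $w^s-(1-w)^s$ agrees with $2w-1$ at $w=1/2$ and at $w=1$. Its second derivative is $s(s-1)(w^{s-2}-(1-w)^{s-2})$. On $[1/2,1]$ it is therefore convex for $s\le1$ and concave for $1\le s\le2$, which gives the required sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}{\rm(c)}]
With $\gamma+\delta=1$, the condition reads $4^\alpha\le2+2^{1/r}$. It is necessary by \eqref{eq:ones}. For sufficiency we may assume equality, since the left-hand side of \eqref{eq:two} is non-decreasing in $\alpha=\beta$. Then $1\le2\alpha\le2$. Put $\eta=2-2^{1/r}=4-4^\alpha>0$. Lemma \ref{lem:elem} with $s=2\alpha$ gives
\[
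\|(a_0,a_1)\|_p^2+\eta\,a_0a_1\le(a_0+a_1)^2,
\]
and likewise for $(b_0,b_1)$. By the Cauchy--Schwarz inequality,
\[
\|(a_0,a_1)\|_p\|(b_0,b_1)\|_p\le(a_0+a_1)(b_0+b_1)-\eta\sqrt{a_0a_1b_0b_1}.
\]
On the other hand, Lemma \ref{lem:elem} with $s=1/r$ gives
\[
a_0b_0+a_1b_1-\eta\sqrt{a_0a_1b_0b_1}\le\|(a_0b_0,a_1b_1)\|_r.
\]
The last two inequalities imply \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
By Lemma \ref{lem:dual}, an operation has the stated property with a constant $\theta>0$ if and only if it admits $(\theta,\theta,1,1)$. By Theorem \ref{thm:main}(c), these weights lie in $\E^*$ if and only if $\theta\le\log_2(2+\sqrt2)$. The two assertions now follow from parts (b) and (a) of Theorem \ref{thm:main}, respectively.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AD} R. Ahlswede and D. E. Daykin, \emph{An inequality for the weights of two families of sets, their unions and intersections}, Z. Wahrsch. Verw. Gebiete \textbf{43} (1978), 183--185.

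\bibitem{BIKM} L. Becker, P. Ivanisvili, D. Krachun, and J. Madrid, \emph{Discrete Brunn--Minkowski inequality for subsets of the cube}, arXiv:2404.04486.

\bibitem{Br} G. Brown, \emph{Some inequalities that arise in measure theory}, J. Austral. Math. Soc. Ser. A \textbf{45} (1988), 83--94.

\bibitem{GR} F. Gon\c{c}alves and D. Radchenko, \emph{Sharp lower bounds for sumsets in hypercubes}, arXiv:2607.01458.

\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, \emph{Transport proofs of some discrete variants of the Pr\'ekopa--Leindler inequality}, Ann. Sc. Norm. Super. Pisa Cl. Sci. \textbf{22} (2021), 1207--1232.

\bibitem{HS} D. Hajela and P. Seymour, \emph{Counting points in hypercubes and convolution measure algebras}, Combinatorica \textbf{5} (1985), 205--214.

\bibitem{HKS} D. Halikias, B. Klartag, and B. A. Slomka, \emph{Discrete variants of Brunn--Minkowski type inequalities}, Ann. Fac. Sci. Toulouse Math. (6) \textbf{30} (2021), 267--279.

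\bibitem{Ja} G. J. O. Jameson, \emph{Some inequalities for $(a+b)^p$ and $(a+b)^p+(a-b)^p$}, Math. Gazette \textbf{98} (2014), 96--103.

\bibitem{KL} B. Klartag and J. Lehec, \emph{Poisson processes and a log-concave Bernstein theorem}, Studia Math. \textbf{247} (2019), 85--107.

\bibitem{LCCV} J. Liu, T. A. Courtade, P. W. Cuff, and S. Verd\'u, \emph{A forward-reverse Brascamp--Lieb inequality: entropic duality and Gaussian optimality}, Entropy \textbf{20} (2018), 418.

\bibitem{MMR} M. Madiman, J. Melbourne, and C. Roberto, \emph{Four function theorems through optimal transport and entropic analogs}, arXiv:2512.19003.

\bibitem{MC} A. M. Mian and S. Chowla, \emph{On the $B_2$ sequences of Sidon}, Proc. Nat. Acad. Sci. India Sect. A \textbf{14} (1944), 3--4.

\bibitem{Ru} I. Z. Ruzsa, \emph{An analog of Freiman's theorem in groups}, Ast\'erisque \textbf{258} (1999), 323--326.

\bibitem{Sl} B. A. Slomka, \emph{A remark on discrete Brunn--Minkowski type inequalities via transportation of measure}, Israel J. Math. \textbf{261} (2024), 791--807. Theorem numbers refer to arXiv:2008.00738.

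\bibitem{Wo} D. R. Woodall, \emph{A theorem on cubes}, Mathematika \textbf{24} (1977), 60--62.
\end{thebibliography}
\end{document}
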